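# Near-Optimal Regret in Every Deep Gaussian Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Thompson sampling (HierTS) explores $K$ actions whose mean rewards are the leaves of a Gaussian tree. Hong et al. (2022) bounded its $n$-round Bayes regret by a quantity that grows as $\sqrt{nK}$. We prove that this regret is within a factor $O(\log^{15/2}(nK))$ of the regret of the *Bayes-optimal policy*. The constant is absolute, and the result holds for every tree, all prior variances, every noise level and every horizon. A factor of nearly $\log K$ is unavoidable. We also determine the regret, up to logarithms, in both model problems of Hong et al. With equal prior variances and $n=K^\alpha$, it is $K^{\alpha/(1+\alpha)}$, which is at most $(nK)^{1/4}$. With variances that double with height, it is $2^{h/2}$ in a tree of height $h$.

## 1 Introduction

In a *Bayesian bandit*, mean rewards are drawn from a known prior, and an agent tries to collect high reward while learning them from noisy observations. When there are many actions, the prior must link them so that most need never be tried. Hong et al. (2022) link them by a tree, in which each node is a Gaussian perturbation of its parent. They show that Thompson sampling can be run exactly in this model and call the algorithm HierTS.

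Their main theorem bounds the Bayes regret by
$$\tilde O\Big(\sqrt{n\textstyle\sum_i c^{h_i}w_i}\Big).\tag{1}$$
The sum is over all nodes, $h_i$ is the height of node $i$, and $c>1$. The weight $w_i$ of a leaf is at least its conditional prior variance. So (1) charges for every leaf, and with unit variances it is at least linear in $n$ until $n$ exceeds $K$. It misses the main benefit of a hierarchy, which is that whole subtrees can be discarded. Removing the factors $c^{h_i}$ would not change this.

This paper has three contributions. First, we show that in every Gaussian hierarchy no policy beats HierTS by more than a polylogarithmic factor (Theorem 6). Thus any regret bound for any algorithm in this model transfers to HierTS, up to that factor. Second, we show that the factor cannot be a constant (Proposition 7). Third, we prove matching upper and lower bounds in the two problems that Hong et al. use to illustrate (1) (Theorems 8 and 9). In both, the true regret is polynomially smaller than (1).

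## 2 Setting

We write $e_i$ for the $i$-th basis vector, $\preceq$ for the positive semi-definite order, and $\mathrm{sd}$ for standard deviation. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. Unless stated otherwise, $C$ is an absolute constant that may change between lines.

A rooted tree has nodes $\mathcal V$, root $1$, and leaves $\mathcal A$, where $|\mathcal A|=K\ge2$. The node parameters are generated as
$$\theta_1\sim\mathcal N(\mu_1,\sigma_{0,1}^2),\qquad \theta_i-\theta_{\mathsf{pa}(i)}\sim\mathcal N(0,\sigma_{0,i}^2)\quad(i\neq1),$$
independently, where $\mathsf{pa}(i)$ is the parent of $i$. In round $t$, the agent takes action $A_t\in\mathcal A$ and observes $\theta_{A_t}$ plus independent $\mathcal N(0,\sigma^2)$ noise. All variances are positive and known. The history before round $t$ is $H_t$.

Let $M=\max_{a\in\mathcal A}\theta_a$, let $A_*$ be the maximizer, and let $\Delta_a=M-\theta_a$. The Bayes regret of a policy is $\mathbb E\sum_{t\le n}\Delta_{A_t}$. Its infimum over all policies, which may know $n$, is $\mathcal{BR}_*(n)$. This is non-decreasing in $n$.

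Let $D=\max_{a,a'\in\mathcal A}\mathrm{sd}(\theta_a-\theta_{a'})$ under the prior. All prior means are equal, so every policy has the same regret in round one, and
$$\mathcal{BR}_*(n)\ge\mathcal{BR}_*(1)=\mathbb EM-\mu_1\ge\tfrac12\max_{a,a'}\mathbb E|\theta_a-\theta_{a'}|=D/\sqrt{2\pi}.\tag2$$

## 3 Algorithm

We study HierTS unchanged. It draws all node parameters from their exact posterior, from the root down, and takes the leaf with the largest draw. We only use that, given $H_t$, the action $A_t$ is independent of $\theta$ and has the same distribution as $A_*$. For HierTS, we write
$$r_t=\mathbb E\Delta_{A_t},\qquad \mathcal{BR}(n)=\sum_{t\le n}r_t.$$

## 4 Gaussian Hierarchy

This section gives the two properties of the posterior that we need. Both are derived in Appendix A.

### 4.1 Maximum Principle

A *grounded Laplacian* is a positive definite matrix with non-positive off-diagonal entries and non-negative row sums. The prior precision matrix is one, because its quadratic form is
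$$f\mapsto \sigma_{0,1}^{-2}f_1^2+\sum_{i\ne1}\sigma_{0,i}^{-2}(f_i-f_{\mathsf{pa}(i)})^2.$$
Observing action $a$ adds $\sigma^{-2}e_ae_a^\top$ to it. So every posterior precision is also a grounded Laplacian. The next facts are classical.

**Lemma 1.** *Let $\Lambda$ be a grounded Laplacian, $G=\Lambda^{-1}$, and $\psi\sim\mathcal N(0,G)$. For all nodes $i,j,k$:*

*(a) For any node set $X$, $\mathbb E[\psi_i\mid\psi_X]=\sum_{x\in X}w_x\psi_x$, where $w_x\ge0$ and $\sum_xw_x\le1$.*

*(b) $0\le G_{ij}\le G_{ii}$.*

*(c) $|G_{ik}-G_{jk}|\le\mathrm{var}(\psi_i-\psi_j)$.*

*(d) If $U$ is diagonal and $\Lambda-U$ has non-negative row sums, then $\sum_iU_{ii}G_{ij}\le1$.*

### 4.2 Regret as a Trace

Fix a posterior $P=\mathcal N(\mu,\Sigma)$ of $\theta$. Let $p_a=P(A_*=a)$ and $s_a^2=\Sigma_{aa}$. The one-round regrets of HierTS and of the greedy action are
$$r(P)=\mathbb E_PM-\sum_{a\in\mathcal A}p_a\mu_a,\qquad g(P)=\mathbb E_PM-\max_{a\in\mathcal A}\mu_a.$$
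For fixed $\Sigma$, the map $\mu\mapsto\mathbb E_PM$ is smooth and convex. Let $J\succeq0$ be its Hessian. Let $W$ be diagonal, with $W_{aa}=p_a/(s_a^2+\sigma^2)$ at the leaves and zeros elsewhere. Finally, let $\delta(P)=\mathrm{tr}(J\Sigma W\Sigma)\ge0$.

**Lemma 2.** *For every matrix $B$,*
$$\mathbb E_P\big[(B\Sigma^{-1}(\theta-\mu))_{A_*}\big]=\mathrm{tr}(JB).\tag3$$
*In particular, $r(P)=\mathrm{tr}(J\Sigma)$. Moreover, if $P_t$ is the posterior of HierTS given $H_t$, then $r_t-r_{t+1}=\mathbb E\,\delta(P_t)\ge0$.*

## 5 Analysis

We first describe the argument, then state the main theorem, and finally evaluate it in two problems. The proofs are in Appendices B and C.

### 5.1 Key Steps in the Analysis

We stop HierTS in a round where its regret falls slowly, so that $\delta(P)$ is small. Then we let a competing policy take $m$ actions. We show that the competitor cannot find a much better action unless it pays a large regret.

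In Lemmas 3 and 4, $P=\mathcal N(\mu,\Sigma)$ is a posterior, the quantities $J$, $p$ and $s$ are those of $P$, and $\beta\ge1$ is arbitrary. The first lemma says that finding a good action requires reducing the covariance, as measured by $J$. The matrix $J$ stays fixed even though the competitor is adaptive.

**Lemma 3.** *Let $\theta\sim P$, and let $P'=\mathcal N(\mu',\Sigma')$ be the posterior after $m$ adaptively chosen actions. Then*
$$r(P)\le12\beta^2\Big(\mathbb E\,g(P')+\mathbb E\,\mathrm{tr}\big(J(\Sigma-\Sigma')\big)+KD\phi(\beta)\Big).$$

The second lemma limits this reduction. It is deterministic, and it is the only step that uses the hierarchy. For a threshold $\rho>0$, we write $\langle s\rangle=s\,\mathbb 1\{s>\rho\}$.

**Lemma 4.** *Start from $P$ and observe any actions $x_1,\dots,x_m$. Let $u_j^2$ be the posterior variance of $\theta_{x_j}$ just before the $j$-th observation, and let $\Sigma'$ be the final covariance. If $T>0$, $\varepsilon\in(0,1]$ and $m\rho^2\le\varepsilon^2\sigma^2$, then*
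$$\mathrm{tr}\big(J(\Sigma-\Sigma')\big)\le T\delta(P)+7\beta\varepsilon\Big(r(P)+\sum_ap_a\langle s_a\rangle\Big)+\frac{68\beta}{T\varepsilon^2}\sum_{j=1}^m\langle u_j\rangle+KD\phi(\beta).$$

The third lemma converts the posterior widths in this bound into regret.

**Lemma 5.** *Fix $k\ge1$. Let $\rho=2\sigma/\sqrt k$ and $\bar\Delta=k^{-1}\sum_{\ell=k}^{2k-1}\Delta_{A_\ell}$. For every history $H$ that extends $H_{2k}$ and every action $a$,*
$$\big\langle\mathrm{sd}(\theta_a\mid H)\big\rangle\le\sqrt{2\pi}\;\mathbb E[\Delta_a+\bar\Delta\mid H].$$

### 5.2 Regret Bound

From now on, $L=\log(nK)$.

**Theorem 6.** *There is an absolute constant $C$ such that, in every Gaussian hierarchy and for every $n\ge1$, HierTS satisfies*
$$r_n\le CL^{13/2}\,\frac{\mathcal{BR}_*(n)}{n}\qquad\text{and}\qquad\mathcal{BR}(n)\le CL^{13/2}(1+\log n)\,\mathcal{BR}_*(n).$$

The bound has no additive term. Its factor does not involve the height, the branching factor, the prior variances or the noise. So no regret bound for this model can improve on it by more than a polylogarithmic factor, on any tree and at any horizon.

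The proof uses only that the prior has a constant mean and a grounded Laplacian as its precision. It therefore also covers Thompson sampling with a Gaussian free field prior on any finite graph.

We do not claim that the power of $L$ is sharp, and where (1) is already tight we do not improve its logarithmic factors. However, some such factor is needed.

**Proposition 7.** *Consider the tree of height one with unit prior variances, $\sigma=1/\log K$ and $n=\lfloor K/2\rfloor$. Then $\mathcal{BR}(n)/\mathcal{BR}_*(n)=\Omega(\log K/\log\log K)$.*

### 5.3 Lower Regret due to Hierarchy

We now turn to the two problems in Section 5.3 of Hong et al. (2022). Both use a balanced $b$-ary tree of height $h$, with $b\ge2$ and $K=b^h$. We take $\sigma=1$, as in their experiments, and $n\ge2$. In both problems, the leaves alone make (1) at least of order $\sqrt{nK}$.

**Problem 1.** All prior variances are $\sigma_{0,i}^2=1$.

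**Theorem 8.** *Let $n=K^\alpha$ with $0<\alpha\le\bar\alpha$. There is a constant $C=C(b,\bar\alpha)$ such that, in Problem 1,*
$$L^{-C}K^{\frac{\alpha}{1+\alpha}}\le\mathcal{BR}_*(n)\le\mathcal{BR}(n)\le L^{C}K^{\frac{\alpha}{1+\alpha}}.$$

Since $\alpha/(1+\alpha)\le(1+\alpha)/4$, this rate never exceeds $(nK)^{1/4}$. For fixed $\alpha$, it is also polynomially smaller than both $n$ and $K$. At $n=K$, the bound (1) is linear in $n$, while the true regret is $\tilde\Theta(\sqrt n)$.

**Problem 2.** The prior variances are $\sigma_{0,i}^2=2^{h_i}$.

**Theorem 9.** *There is a constant $C=C(b)$ such that, in Problem 2, for all $n\ge2$,*
$$2^{h/2}/\sqrt{2\pi}\le\mathcal{BR}_*(n)\le\mathcal{BR}(n)\le L^{C}\,2^{h/2}.$$

Here $2^{h/2}=K^{1/(2\log_2b)}$. Up to logarithms, all $n$ rounds together cost no more than the first one.

## 6 Related Work

The model, the algorithm and both problems are due to Hong et al. (2022). Related hierarchical models were analyzed by Aouali et al. (2023) and Guan and Xiong (2024). Regret bounds for general Gaussian priors also apply to HierTS (Russo and Van Roy, 2014; Zhu et al., 2026). They scale with the maximum information gain or with the dimension, and are at least linear in $n$ in Problem 1 when $n=K$. Lai (1987) found the $\log^2n$ asymptotics of the Bayes regret for a fixed prior. Atsidakou et al. (2023) proved finite-time logarithmic bounds for an upper confidence bound algorithm. These sum over all actions or scale with the dimension.

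The closest result in form to Theorem 6 is that of Sellke and Valiant (2026). For independent arms, they show that Thompson sampling takes at most twice as many suboptimal actions as any policy, in expectation. We treat correlated arms and regret, for which Proposition 7 rules out a constant factor. Raghavan et al. (2023) and Singhvi et al. (2026) also compare with the Bayes-optimal policy, in models where random contexts supply the exploration. For general priors, Thompson sampling can be far from optimal because it ignores informative actions (Russo and Van Roy, 2018). Lemma 4 shows that such actions give little advantage in a Gaussian tree.

We borrow several tools:

- The Hessian of a Gaussian-smoothed maximum is familiar from online learning (Abernethy et al., 2014).
- The conditioning step in the proof of Lemma 3 is the anti-concentration argument of Chernozhukov et al. (2015).
- Lemma 1 belongs to the theory of electrical networks (Lyons and Peres, 2016).
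- The subsampling in the proof of Lemma 4 is inspired by sampling with effective resistances and online leverage scores (Spielman and Srivastava, 2011; Cohen et al., 2016).
- Problem 1 is a branching random walk, and we use standard moment and cyclic-shift arguments for it (Addario-Berry and Reed, 2009).

Pemantle (2009) and Addario-Berry and Maillard (2020) study the cost of searching branching random walks for a good leaf. In their models internal nodes can be queried, and the objective is not regret.

## 7 Conclusions

HierTS is Bayes-optimal up to a polylogarithmic factor in every Gaussian hierarchy. This reduces its analysis to designing any one good policy, which is how we obtain the rates in Problems 1 and 2.

Two questions remain open. The first is the worst-case ratio to the optimal regret, which we place between $\log K/\log\log K$ and $\log^{15/2}(nK)$. The second is the contextual model. Like (1), our theorem is for the multi-armed case, and Lemma 1 can fail for vector parameters.

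## A Posterior Derivations

### A.1 Proof of Lemma 1

A positive definite matrix $B$ with non-positive off-diagonal entries has an entrywise non-negative inverse. Indeed, let $Bf\ge0$ and split $f=f_+-f_-$ into its positive and negative parts. Then $0\le f_-^\top Bf\le-f_-^\top Bf_-$, which forces $f_-=0$.

(a) The claim is trivial for $i\in X$. For the nodes in $Y=\mathcal V\setminus X$, the weights form the matrix $-\Lambda_{YY}^{-1}\Lambda_{YX}$, which is non-negative. Multiplying $\Lambda_{YY}\mathbf 1+\Lambda_{YX}\mathbf 1\ge0$ by $\Lambda_{YY}^{-1}$ shows that its row sums are at most one.

(b) The weight of $\psi_i$ in $\mathbb E[\psi_j\mid\psi_i]$ is $G_{ij}/G_{ii}$. Now apply (a).

(c) Let $f_k=G_{ik}-G_{jk}=\mathrm{cov}(\psi_k,\psi_i-\psi_j)$. By (a) with $X=\{i,j\}$, we have $f_k=w_if_i+w_jf_j$. By (b), $f_i\ge0\ge f_j$. Hence $|f_k|\le f_i-f_j=\mathrm{var}(\psi_i-\psi_j)$.

(d) Since $G$ is non-negative, $\mathbf 1=G\Lambda\mathbf 1\ge GU\mathbf 1$. ∎

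### A.2 Proof of Lemma 2

The gradient of $\mu\mapsto\mathbb E_PM$ is $\mathbb E_Pe_{A_*}$. Differentiating the Gaussian density gives $J=\mathbb E_P[e_{A_*}(\theta-\mu)^\top]\Sigma^{-1}$. Since $J$ is symmetric, (3) follows. With $B=\Sigma$, we get $\mathrm{tr}(J\Sigma)=\mathbb E_P[\theta_{A_*}-\mu_{A_*}]=r(P)$.

Now condition on $H_t$, write $P=P_t$, and let $\mu^+$ be the next posterior mean. By the tower rule,
$$r(P)-\mathbb E\,r(P_{t+1})=\mathbb E\big[(\mu^+-\mu)_{A_*}\big].$$
Given $\theta$ and $A_t=a$, the mean of $\mu^+-\mu$ is $B_a\Sigma^{-1}(\theta-\mu)$, where $B_a=\Sigma e_ae_a^\top\Sigma/(s_a^2+\sigma^2)$. The action $A_t\sim p$ is independent of $\theta$, and $\sum_ap_aB_a=\Sigma W\Sigma$. By (3), the right-hand side above equals $\delta(P)$. ∎

## B Regret Bound Proofs

We use three elementary facts. For $x\ge0$, real $z$, a standard normal $Z$, and a Gaussian $X$ with any mean,
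$$\bar\Phi(z-x)\le e^{x(1+z_+)}\bar\Phi(z),\qquad \mathbb E(Z-x)_+=\int_x^\infty\bar\Phi\le\phi(x),\qquad \mathrm{sd}(X)\le\sqrt{\pi/2}\,\mathbb E|X|.\tag4$$
The first follows from $\phi(z)/\bar\Phi(z)\le1+z_+$.

### B.1 Proof of Lemma 3

Let $\gamma=1/(2\beta(\beta+1))$, so that $1/(4\beta^2)\le\gamma\le1/4$. All maxima are over actions.

**Step 1: inflating a posterior.** Fix $P'$ and let $\eta\sim\mathcal N(0,\Sigma')$. We claim that
$$\mathbb E\max_a\big(\mu'_a+(1+\gamma)\eta_a\big)-\max_a\mu'_a\le3g(P')+3KD\phi(\beta).\tag5$$
Let $o$ be an action that maximizes $\mu'$. For $a\ne o$ and $y\ge0$, define
$$d_a=\mathrm{sd}(\eta_a-\eta_o)\le D,\qquad Z_a=\frac{\eta_a-\eta_o}{d_a},\qquad z_a=\frac{y+\mu'_o-\mu'_a}{d_a}.$$
Then $g(P')=\int_0^\infty\mathbb P(\exists a:Z_a>z_a)\,dy$. With $\lambda=1/(1+\gamma)$, the left-hand side of (5) equals
$$(1+\gamma)\,\mathbb E\max_a\big(\eta_a-\eta_o-\lambda(\mu'_o-\mu'_a)\big)\le(1+\gamma)\int_0^\infty\mathbb P(\exists a:Z_a>\lambda z_a)\,dy.$$

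Fix $y$ and let $\mathcal B=\{a\ne o:z_a\le\beta\}$. For $a\in\mathcal B$, we have $\lambda z_a\ge z_a-\gamma\beta$. Let $E_a$ be the event that $a$ maximizes $Z_a-z_a$ over $\mathcal B$. Condition on the residuals of the other $Z_{a'}$ after regression on $Z_a$. These are independent of $Z_a$. Since $\Sigma'\succ0$, the regression coefficients are below one. So $E_a$ becomes $\{Z_a>\vartheta\}$ for some threshold $\vartheta$. By (4),
$$\bar\Phi\big(\max\{\vartheta,z_a-\gamma\beta\}\big)\le e^{1/2}\,\bar\Phi\big(\max\{\vartheta,z_a\}\big).$$
We average over the residuals and sum over $a\in\mathcal B$ to get
$$\mathbb P(\exists a\in\mathcal B:Z_a>\lambda z_a)\le e^{1/2}\,\mathbb P(\exists a:Z_a>z_a).$$

For each action $a$, the values of $y$ with $z_a>\beta$ contribute at most
$$D\int_\beta^\infty\bar\Phi(\lambda z)\,dz\le(1+\gamma)D\phi(\lambda\beta)\le(1+\gamma)e^{1/2}D\phi(\beta)$$
to the integral, because $\lambda^2\beta^2\ge\beta^2-1$. Since $(1+\gamma)^2e^{1/2}\le3$, this proves (5).

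**Step 2: a test action.** Given the new observations, draw $\xi\sim\mathcal N(0,\Sigma-\Sigma')$ independently of $\eta$. Let $\hat A$ be the action that maximizes $\mu+\xi+\eta$. Whatever the observations are, this vector has distribution $P$. Hence $\hat A\sim p$.

Also $\mathbb E[\eta\mid\xi+\eta]=\Sigma'\Sigma^{-1}(\xi+\eta)$, so (3) gives $\mathbb E\eta_{\hat A}=\mathrm{tr}(J\Sigma')$. We bound the first maximum in (5) from below by its value at $\hat A$ and obtain
$$\sum_ap_a\mu'_a+(1+\gamma)\mathrm{tr}(J\Sigma')\le\mathbb E_{P'}M+2g(P')+3KD\phi(\beta).$$
Now average over the observations. We have $\mathbb E\mu'=\mu$, $\mathbb E\,\mathbb E_{P'}M=\mathbb E_PM$ and $\mathrm{tr}(J\Sigma)=r(P)$. Therefore
$$\gamma\, r(P)\le2\,\mathbb E\,g(P')+(1+\gamma)\,\mathbb E\,\mathrm{tr}\big(J(\Sigma-\Sigma')\big)+3KD\phi(\beta).$$
Dividing by $\gamma$ gives the claim. ∎

### B.2 Proof of Lemma 4

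Let $I=\{j:u_j>\rho\}$. For $j=1,\dots,m+1$, define
$$\Lambda_j=\Sigma^{-1}+\sigma^{-2}\sum_{i<j}e_{x_i}e_{x_i}^\top,\qquad G_j=\Big(\Sigma^{-1}+TW+\sigma^{-2}\sum_{i<j,\;i\in I}e_{x_i}e_{x_i}^\top\Big)^{-1}.$$
Thus $G_j$ adds $T$ virtual rounds of HierTS and omits the observations outside $I$. Each $G_j^{-1}$ is a grounded Laplacian, and $G_j\preceq\Sigma$. Let $\tilde u_j^2=G_j(x_j,x_j)$ and $U=\sum_{j\in I}\tilde u_j$. By the Sherman–Morrison formula,
$$V:=G_1-G_{m+1}=\sum_{j\in I}\frac{G_je_{x_j}e_{x_j}^\top G_j}{\tilde u_j^2+\sigma^2}.\tag6$$

**Step 1: reduction to $V$.** By the Cauchy–Schwarz inequality, $e_{x_j}e_{x_j}^\top\preceq u_j^2\Lambda_j$. So $\Lambda_{j+1}\preceq(1+\rho^2/\sigma^2)\Lambda_j$ for $j\notin I$. By induction on $j$,
$$\Lambda_j\preceq(1+\rho^2/\sigma^2)^{j-1}G_j^{-1}\preceq e^{\varepsilon^2}G_j^{-1}.$$
This has two consequences. First, $\tilde u_j\le2u_j$, and hence $U\le2\sum_j\langle u_j\rangle$. Second, $\Sigma'\succeq e^{-\varepsilon^2}G_{m+1}\succeq G_{m+1}-\varepsilon^2\Sigma$.

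The inequality $1-(1+x)^{-1}\le x$, applied to the eigenvalues of $T\Sigma^{1/2}W\Sigma^{1/2}$, gives $\Sigma-G_1\preceq T\Sigma W\Sigma$. Since $J\succeq0$,
$$\mathrm{tr}\big(J(\Sigma-\Sigma')\big)\le T\delta(P)+\varepsilon^2r(P)+\mathrm{tr}(JV).\tag7$$

**Step 2: reduction to the diagonal of $V$.** Let $\zeta=V\Sigma^{-1}(\theta-\mu)$ with $\theta\sim P$. Its covariance satisfies $V\Sigma^{-1}V\preceq V$, because $0\preceq V\preceq\Sigma$. For actions $a$ and $a'$, let
$$v_{aa'}^2=(e_a-e_{a'})^\top V(e_a-e_{a'}),\qquad d_{aa'}^2=(e_a-e_{a'})^\top \Sigma(e_a-e_{a'}).$$
Then $v_{aa'}\le d_{aa'}\le D$. By (3) and (4), for every fixed $a'$,
$$\mathrm{tr}(JV)=\mathbb E[\zeta_{A_*}-\zeta_{a'}]\le\beta\sum_ap_av_{aa'}+\sum_a\mathbb E(\zeta_a-\zeta_{a'}-\beta v_{aa'})_+\le\beta\sum_ap_av_{aa'}+KD\phi(\beta).$$

By (6) and Lemma 1(b, c), $V_{aa}\le ms_a^4/\sigma^2$ and $v_{aa'}^2\le md_{aa'}^4/\sigma^2$. There are three cases, up to symmetry:

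- If $s_a,s_{a'}\le\rho$, then $d_{aa'}\le2\rho$, and so $v_{aa'}\le2\varepsilon d_{aa'}$.
- If $s_{a'}\le\rho<s_a$, then $v_{aa'}\le\sqrt{V_{aa}}+\sqrt{V_{a'a'}}\le\sqrt{V_{aa}}+\varepsilon s_a$.
- If $s_a,s_{a'}>\rho$, then $v_{aa'}\le\sqrt{V_{aa}}+\sqrt{V_{a'a'}}$.

By (4), $d_{aa'}\le\sqrt{\pi/2}\,\mathbb E_P[\Delta_a+\Delta_{a'}]$. Hence $\sum_{a,a'}p_ap_{a'}d_{aa'}\le\sqrt{2\pi}\,r(P)$. Averaging over $a'\sim p$ now yields
$$\mathrm{tr}(JV)\le2\sqrt{2\pi}\,\beta\varepsilon\, r(P)+2\beta\sum_{a:\,s_a>\rho}p_a\big(\sqrt{V_{aa}}+\varepsilon s_a\big)+KD\phi(\beta).\tag8$$

**Step 3: actions with $\rho<s_a\le\sigma$.** Sums over $a$ in this step range over these actions. For them, $p_a\le2\sigma^2W_{aa}$. By Lemma 1(b) and the Cauchy–Schwarz inequality, $0\le G_j(a,x_j)\le s_a\tilde u_j$. Then (6) and Lemma 1(d), applied with the diagonal matrix $TW$, give
$$\sum_ap_a\frac{V_{aa}}{s_a}\le2\sum_{j\in I}\tilde u_j\sum_aW_{aa}G_j(a,x_j)\le\frac{2U}T.$$
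Since $\sqrt{V_{aa}}\le\varepsilon s_a+V_{aa}/(4\varepsilon s_a)$,
$$\sum_ap_a\sqrt{V_{aa}}\le\varepsilon\sum_ap_as_a+\frac{U}{2\varepsilon T}.\tag9$$

**Step 4: actions with $s_a>\max\{\rho,\sigma\}$.** Here we replace the observations by a few exact ones. Let $\psi\sim\mathcal N(0,G_1)$ and $\hat\psi_a=\mathbb E[\psi_a\mid\psi_{x_j},\,j\in I]$. Exact observations reduce variance at least as much as noisy ones, so $V_{aa}\le\mathrm{var}(\hat\psi_a)$. For the same reason, for $j\in I$,
$$\psi_{x_j}=\sum_{i\in I,\;i<j}w_{ji}\psi_{x_i}+\nu_j,\qquad\mathrm{var}(\nu_j)\le\tilde u_j^2,$$
where the innovations $\nu_j$ are independent and centered. By Lemma 1(a), we may take $w_{ji}\ge0$ with $\sum_iw_{ji}\le1$.

Fix $\tau>0$. Put each $j\in I$ in a random set $S$ with probability $q_j=\tilde u_j^2/(\tilde u_j^2+\tau^2)$, independently of everything else. Define recursively
$$\omega_j=\mathbb 1\{j\notin S\}\Big(\sum_{i\in I,\;i<j}w_{ji}\omega_i+\nu_j\Big).$$
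By induction, given $S$, the variable $\psi_{x_j}-\omega_j$ is a linear function of $\psi_S=(\psi_{x_i})_{i\in S}$. Also by induction, using Jensen's inequality for the weighted sum,
$$\mathbb E\omega_j^2\le(1-q_j)(\tau^2+\tilde u_j^2)=\tau^2.$$

By Lemma 1(a), $\hat\psi_a$ is also a combination of the $\psi_{x_j}$ with non-negative weights that sum to at most one. So, on average over $S$, its mean squared distance from the span of $\psi_S$ is at most $\tau^2$. For fixed $S$, let $V^S$ be the covariance of $\mathbb E[\psi\mid\psi_S]$. By Pythagoras' theorem, $V_{aa}\le\tau^2+\mathbb EV^S_{aa}$. Therefore
$$\sqrt{V_{aa}}\le\tau+\frac{\mathbb EV^S_{aa}}{2\tau}.$$
The matrix $G_1^{-1}V^S$ is a projection of rank at most $|S|$, and $TW\preceq G_1^{-1}$. Hence $T\sum_aW_{aa}V^S_{aa}\le|S|$.

Group the actions of this step into classes $\mathcal A_i$ by $2^i\le s_a<2^{i+1}$, where $i\in\mathbb Z$. For class $i$, use $\tau_i=\varepsilon2^i$. In this class, $\tau_i\le\varepsilon s_a$ and $p_a\le2s_a^2W_{aa}\le8\tau_i^2W_{aa}/\varepsilon^2$. Thus
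$$\sum_{a\in\mathcal A_i}p_a\sqrt{V_{aa}}\le\varepsilon\sum_{a\in\mathcal A_i}p_as_a+\frac4{T\varepsilon^2}\sum_{j\in I}\frac{\tau_i\tilde u_j^2}{\tilde u_j^2+\tau_i^2}.$$
For each $j$, $\sum_{i\in\mathbb Z}\min\{\tau_i,\tilde u_j^2/\tau_i\}\le4\tilde u_j$. We sum over the classes and add (9) to get
$$\sum_{a:\,s_a>\rho}p_a\sqrt{V_{aa}}\le\varepsilon\sum_{a\in\mathcal A}p_a\langle s_a\rangle+\frac{17U}{T\varepsilon^2}.$$
Substitute this into (8), and then (8) into (7). The claim follows from $U\le2\sum_j\langle u_j\rangle$ and $1+2\sqrt{2\pi}\le7$. ∎

### B.3 Proof of Lemma 5

Let $\bar e=k^{-1}\sum_{\ell=k}^{2k-1}e_{A_\ell}$ and $\bar\theta=\bar e^\top\theta=M-\bar\Delta$. The posterior precision given $H$ dominates
$$\sigma^{-2}\sum_{\ell=k}^{2k-1}e_{A_\ell}e_{A_\ell}^\top\succeq k\sigma^{-2}\bar e\bar e^\top.$$
So $\mathrm{sd}(\bar\theta\mid H)\le\sigma/\sqrt k=\rho/2$. Given $H$, the difference $\theta_a-\bar\theta$ is Gaussian, and $|\theta_a-\bar\theta|\le\Delta_a+\bar\Delta$. By (4),
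$$\mathrm{sd}(\theta_a\mid H)\le\rho/2+\sqrt{\pi/2}\;\mathbb E[\Delta_a+\bar\Delta\mid H].$$
Finally, $\langle s\rangle\le2(s-\rho/2)_+$. ∎

### B.4 Proof of Theorem 6

The case $n=1$ holds because $r_1=\mathcal{BR}_*(1)$. Let $n\ge2$, so that $L>1$. Fix any policy $\pi$ and let $R$ be its $n$-round Bayes regret. By (2), $r_1\le R$ and $D\le\sqrt{2\pi}R$. We claim that for every integer $1\le k\le n$,
$$r_{3k}\le\tfrac16r_k+CL^{13/2}R/k.\tag{10}$$

Let $c\in(0,1/2]$ be a small absolute constant, chosen below. Set
$$\beta=\sqrt{2L},\quad \rho=\frac{2\sigma}{\sqrt k},\quad T=\frac{ck}L,\quad\varepsilon=\frac c{L^{3/2}},\quad m=\Big\lfloor\frac{c^4k}{L^{11/2}}\Big\rfloor.$$
Then $m\le n$, $m\rho^2\le\varepsilon^2\sigma^2$ and $K\phi(\beta)\le1/n$. If $m=0$, then $k<c^{-4}L^{11/2}$, and (10) follows from $r_{3k}\le r_1\le R$. So assume that $m\ge1$.

By Lemma 2, $r_t$ is non-increasing. Hence some deterministic $t\in\{2k,\dots,3k-1\}$ satisfies
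$$\mathbb E\,\delta(P_t)=r_t-r_{t+1}\le r_k/k.$$
Run HierTS for $t-1$ rounds. Then run the first $m$ rounds of $\pi$ on the same $\theta$, with fresh noise and without showing it $H_t$. Its actions $x_1,\dots,x_m$ satisfy $\sum_j\mathbb E\Delta_{x_j}\le R$.

Let $P'$ be the posterior given both histories. The greedy action of $P'$ has at least the posterior mean of each $x_j$. Therefore
$$\mathbb E\,g(P')\le R/m.$$
By monotonicity, $r_t\le r_k$ and $\mathbb E\bar\Delta\le r_k$. Each action is independent of $\theta$ given the combined history before it. So Lemma 5 gives, with $p$ and $s$ those of $P_t$,
$$\mathbb E\sum_ap_a\langle s_a\rangle\le2\sqrt{2\pi}\,r_k,\qquad\mathbb E\sum_{j=1}^m\langle u_j\rangle\le\sqrt{2\pi}\,(R+mr_k).$$

Apply Lemma 3 given $H_t$, with $P=P_t$. Then apply Lemma 4 to each realized sequence $x_1,\dots,x_m$ and take expectations. For an absolute constant $C_1$ that does not depend on $c$,
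$$r_t\le C_1L\Big(\frac Rm+\frac{T r_k}k+\beta\varepsilon r_k+\frac{\beta}{T\varepsilon^2}(R+mr_k)+\frac Dn\Big).$$
Our parameters satisfy $LT/k=c$, $L\beta\varepsilon=\sqrt2c$ and $L\beta m/(T\varepsilon^2)\le\sqrt2c$. Therefore
$$r_{3k}\le r_t\le4C_1c\,r_k+2C_1LR/m+C_1LD/n.$$
Choose $c$ so that $4C_1c\le1/6$. Since $m\ge c^4k/(2L^{11/2})$ and $D/n\le\sqrt{2\pi}R/k$, this proves (10).

Let $f(k)=kr_k$. Then $f(1)\le R$, and (10) reads $f(3k)\le f(k)/2+3CL^{13/2}R$. By induction, $f(3^i)\le6CL^{13/2}R$ whenever $3^i\le n$, where we take $C\ge1$. For the largest such $i$, monotonicity gives $nr_n\le3f(3^i)$. Taking the infimum over $\pi$ proves the first claim.

For the second claim, apply the first at each horizon $t\le n$, use $\mathcal{BR}_*(t)\le\mathcal{BR}_*(n)$, and sum over $t$. ∎

### B.5 Proof of Proposition 7

Let $Z_a=\theta_a-\theta_1$, and let $m_k$ be the expected maximum of $k$ independent standard normals. It is classical that $m_k=\sqrt{2\log k}-O(\log\log k/\sqrt{\log k})$ and that this maximum has variance at most one.

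The increments $Z_a$ of untried actions are independent of the history and of the other increments. So when the $Z_a$ are listed in the order of first play, with untried actions last, they remain i.i.d. Hence $A_*$ has been tried before round $t\le n$ with probability at most $(t-1)/K\le1/2$.

Since $A_t$ and $A_*$ have the same distribution given $H_t$, the event $E$ that $A_t$ is untried has probability at least $1/2$. Also $\mathbb E[Z_{A_t}\mathbb 1_E]=0$. Thus
$$r_t\ge\mathbb E\big[\mathbb 1_E\max_aZ_a\big]\ge m_K/2-1,$$
and $\mathcal{BR}(n)=\Omega(K\sqrt{\log K})$.

Now consider the policy that tries $k=\lceil K/\log K\rceil$ actions once each and commits to the one with the highest reward. That action has expected increment $m_k/\sqrt{1+\sigma^2}$. So the regret of this policy is at most
$$km_K+n(m_K-m_k+\sigma^2m_k)=O\big(K\log\log K/\sqrt{\log K}\big).\qquad∎$$

## C Proofs for Problems 1 and 2

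By Theorem 6, it suffices to bound $\mathcal{BR}_*(n)$ from both sides. Let $\beta=\sqrt{2L}$, and let $M_v$ be the largest $\theta_a$ over the leaves below node $v$. Since $L\ge\log4>1$, constant factors can be absorbed into powers of $L$.

### C.1 Two Supporting Lemmas

**Lemma 10.** *In either problem, let $\varsigma^2$ be the conditional prior variance at height $\ell<h$. For $0<x\le1/\beta$, the expected number of nodes $v$ at height $\ell$ with $0<M-M_v\le x\varsigma$ is at most $C\beta x$.*

*Proof.* Let $\varsigma Z$ be the increment on the edge into $v$. Condition on $\theta_1$ and all other increments. Then there is a number $y$ such that, almost surely, $A_*$ is below $v$ exactly when $Z>y$, and $v$ is counted exactly when $y-x\le Z<y$.

If $y\le\beta+1$, then by (4) the latter event has probability at most $(e^{(\beta+2)x}-1)\bar\Phi(y)\le C\beta x\,\bar\Phi(y)$. Otherwise, it has probability at most $x\phi(\beta)\le x/K$. Now sum over $v$ and use $\sum_v\mathbb P(A_*\text{ is below }v)=1$. ∎

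**Lemma 11.** *In either problem, suppose that a procedure takes $Q$ actions and then outputs a set $\mathcal S\subseteq\mathcal A$. Then*
$$\mathcal{BR}_*(n)\le CL^{5/2}D\big(1+\mathbb E[Q+|\mathcal S|]+n\,\mathbb P(A_*\notin\mathcal S)\big).$$

*Proof.* Run the procedure, then run UCB on $\mathcal S$ with fresh observations, and stop after round $n$. If $\mathcal S$ is empty, act arbitrarily. We use the standard guarantee for UCB with horizon $n$ and unit noise: it takes an action with gap $\Delta$ at most $3+16\Delta^{-2}\log n$ times in expectation (Lattimore and Szepesvári, 2020, proof of Theorem 7.1).

By (4), capping all gaps at $2\beta D$ changes the regret by at most $nK^2D\phi(2\beta)\le D$. With capped gaps, the procedure and the event $A_*\notin\mathcal S$ cost at most $2\beta D(\mathbb EQ+n\mathbb P(A_*\notin\mathcal S))$. When $A_*\in\mathcal S$, each suboptimal $a\in\mathcal S$ costs at most
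$$6\beta D+\min\{n\Delta_a,\;16\Delta_a^{-1}\log n\}.$$

If $\Delta_a>1/\beta$, the minimum is at most $16\beta\log n$. For smaller gaps, apply Lemma 10 at the leaves with $x_i=2^{-i}/\beta$, for $0\le i\le\lceil\log_2n\rceil$. The minima over gaps in $(x_i/2,x_i]$ sum to at most $C\beta\log n$ in expectation. The gaps below the last $x_i$ contribute at most $C$. So all small gaps together contribute $O(L^{5/2})$. The claim follows because $D\ge1$. ∎

### C.2 Proof of Theorem 8

In this proof, constants depend on $b$ and $\bar\alpha$. We may assume that $h$ is large, since only finitely many pairs $(h,n)$ remain otherwise. Define
$$\kappa=\sqrt{2\log b},\qquad\kappa_-=\frac\kappa{1+\alpha},\qquad\kappa_+=\kappa(1+\alpha),\qquad N=K^{\frac\alpha{1+\alpha}}.$$
Let $S_v=\theta_v-\theta_1$. The *depth* of a node is its distance from the root, and $\Gamma_\ell$ is the maximum of $S_v$ at depth $\ell$.

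**Step 1: estimates for the maximum.** Take $v$ at depth $\ell\ge1$, with ancestor $v_i$ at depth $i$, and take $z\ge0$. Let $B_v(z)$ be the event that $S_v\in[z,z+1]$ and $S_{v_i}\le iS_v/\ell$ for all $i$. Any sequence with zero sum has a cyclic shift whose partial sums are all non-positive. We apply this to the increments minus $S_v/\ell$. By exchangeability,
$$\mathbb P(B_v(z))\ge\ell^{-1}(2\pi\ell)^{-1/2}e^{-(z+1)^2/(2\ell)}.\tag{11}$$

Now let $z\ge\kappa\ell$, and let $F$ count the nodes $v'$ at depth $\ell$ with $S_{v'}\ge z$. On $B_v(z)$, we have $S_{v_i}\le z+1-\kappa(\ell-i)$. At most $b^{\ell-i}$ nodes at depth $\ell$ branch off the path at $v_i$. Given the path, a Chernoff bound with parameter $\kappa$ shows that each is counted with probability at most $e^\kappa b^{-(\ell-i)}$. So the conditional mean of $F$ is at most $1+\ell e^\kappa$. By Jensen's inequality, for some $c>0$,
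$$\mathbb P(\Gamma_\ell\ge z)\ge\sum_v\mathbb E\Big[\frac{\mathbb 1_{B_v(z)}}F\Big]\ge c\,\ell^{-5/2}\,b^\ell e^{-(z+1)^2/(2\ell)}.\tag{12}$$
In particular, $\mathbb P(\Gamma_\ell\ge\kappa\ell)\ge c'\ell^{-5/2}$ for some $c'>0$.

Let $k=\lceil5\log_bh\rceil$. Let $\Gamma'$ be the maximum of $M_v-\theta_v$ over the nodes $v$ at depth $k$, attained at $v'$. These $b^k\ge h^5$ variables are independent copies of $\Gamma_{h-k}$. So $\mathbb P(\Gamma'<\kappa(h-k))\le\exp(-c'h^{5/2})$. Comparing with a single leaf gives $\mathbb Ee^{-2\kappa_+\Gamma'}\le e^{2\kappa_+^2h}$.

Moreover, $\Gamma_h\ge S_{v'}+\Gamma'$, where $S_{v'}\sim\mathcal N(0,k)$ is independent of $\Gamma'$. Using the Cauchy–Schwarz inequality on the event $\Gamma'<\kappa(h-k)$, we get
$$\mathbb Ee^{-\kappa_+\Gamma_h}\le e^{\kappa_+^2k/2}\Big(e^{-\kappa_+\kappa(h-k)}+e^{\kappa_+^2h-c'h^{5/2}/2}\Big)\le h^Ce^{-\kappa_+\kappa h}.\tag{13}$$

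**Step 2: upper bound.** For a node $v$ of depth at most $h-k$, consider its $b^k$ descendants $k$ levels down, and fix one leaf below each. To *probe* $v$ is to take each of these leaves once and average the rewards. The result is $\theta_v+\zeta_v$, where $\zeta_v$ is a centered Gaussian. We define $\zeta_v$ for all such $v$ in advance, with independent reward noises.

In $\zeta_v$, an increment $i\le k$ levels below $v$ has coefficient $b^{-i}$. Deeper increments and the noises have coefficient $b^{-k}$ or $0$. It follows that $\mathrm{var}(\zeta_v)\le2$ and $0\le\mathrm{cov}(\zeta_v,S_w)\le2$ for every node $w$.

The procedure probes and keeps the root. For $j=1,\dots,h-k$, it probes all children $v$ of the nodes kept at depth $j-1$. It keeps $v$ if
$$\hat S_v:=S_v+\zeta_v-\zeta_1\ \ge\ z_j:=\frac{\kappa_-+\kappa_+}2\,j-\frac{\log N}{\kappa_-}.$$
Note that $\hat S_v$ is observed, as it is the difference of two probes. The output $\mathcal S$ consists of all leaves below the nodes kept at depth $h-k$.

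We have $\mathrm{var}(\hat S_v)\le j+C$ and $\kappa_-\kappa_+=\kappa^2$. So the expected number of nodes kept at depth $j$ is at most
$$Cb^j\exp(\kappa_-^2j/2-\kappa_-z_j)=CN.$$
Hence $\mathbb E[Q+|\mathcal S|]\le h^CN$.

Next, fix a leaf $a$ and its ancestor $v$ at depth $j$, where $1\le j\le h-k$. Let
$$X=\kappa_+S_a-(\kappa_+-\kappa_-)\hat S_v=\kappa_-S_v+\kappa_+(S_a-S_v)-(\kappa_+-\kappa_-)(\zeta_v-\zeta_1).$$
Then
$$\mathbb 1\{A_*=a,\ \hat S_v<z_j\}\le\exp\big(X-\kappa_+\Gamma_h+(\kappa_+-\kappa_-)z_j\big).$$
We have $\mathrm{var}(X)\le\kappa_-^2j+\kappa_+^2(h-j)+C$, and $\mathrm{cov}(X,S_{a'})\ge-2\kappa_+$ for every leaf $a'$. Tilting the Gaussian measure by $e^X$ shifts each $S_{a'}$ by this covariance. Therefore
$$\mathbb Ee^{X-\kappa_+\Gamma_h}\le e^{\mathrm{var}(X)/2+2\kappa_+^2}\,\mathbb Ee^{-\kappa_+\Gamma_h}.$$
We apply (13) and sum over $a$ and $j$. The terms in $j$ cancel in the exponent, which leaves
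$$\mathbb P(A_*\notin\mathcal S)\le h^Ce^{(\kappa_+-\kappa)^2h/2}N^{1-\kappa_+/\kappa_-}=h^CK^{\alpha^2}N^{-\alpha(2+\alpha)}=h^C\,\frac Nn.$$
Since $D=\sqrt{2h}$, Lemma 11 gives $\mathcal{BR}_*(n)\le L^CN$.

**Step 3: lower bound.** Fix a policy with Bayes regret $R$. Set
$$\ell=\Big\lfloor\frac h{2+\alpha}\Big\rfloor,\qquad j=h-\ell,\qquad y=\kappa h+\frac{\log(2h)}\kappa,\qquad z=y+2-\kappa_-j.$$
Then $z\ge\kappa\ell$ and $z=\kappa_+\ell+O(\log h)$. By (12),
$$q:=\mathbb P(\Gamma_\ell\ge z)\ge h^{-C}b^{-\ell\alpha(2+\alpha)}\ge h^{-C}/n.$$

For $v$ at depth $j$, let $E_v$ be the event that $B_v(\kappa_-j-1)$ holds and that $S_a\le y$ for all leaves $a$ not below $v$. On $B_v(\kappa_-j-1)$, we have $S_{v_i}\le\kappa i$. Given the path, the expected number of leaves that branch off at $v_i$, for $i<j$, and exceed $y$ is therefore at most
$$b^{h-i}\exp\big(\kappa(\kappa i-y)+\kappa^2(h-i)/2\big)=\frac1{2h}.$$
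So $\mathbb P(E_v)\ge\frac12\mathbb P(B_v(\kappa_-j-1))$. By (11),
$$\sum_v\mathbb P(E_v)\ge h^{-C}b^je^{-\kappa_-^2j/2}\ge h^{-C}N.$$

Let $I_v$ be the event that the policy takes a leaf below $v$ within $n$ rounds. The events $E_v$ and $I_v$, and the first such leaf, are determined by the policy's random seed, the noise sequence, $\theta_1$, and the increments that are not strictly below $v$. So they are independent of the increments strictly below $v$. This gives two bounds.

First, on $I_v$, the first action below $v$ has conditional expected gap at least $\mathbb E\Gamma_\ell\ge1/2$. These actions occur in different rounds for different $v$. Hence $2R\ge\sum_v\mathbb P(I_v)$.

Second, suppose that $E_v$ holds, $I_v$ fails, and $M_v-\theta_v\ge z$. Then $A_*$ is below $v$ and every round costs at least one. These events are disjoint for different $v$. Hence $R\ge nq\sum_v\mathbb P(E_v\setminus I_v)$.

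Adding the two bounds gives
$$3R\ge\min\{1,nq\}\sum_v\mathbb P(E_v)\ge h^{-C}N.\qquad∎$$

### C.3 Proof of Theorem 9

Here $D^2=2(2^h-1)\ge2^h$, so the lower bound follows from (2).

For the upper bound, fix one leaf below each node $v$, and let $Y_v$ be an independent reward of that leaf. If $v$ has height $\ell$ and $a$ is any leaf below $v$, then $Y_v-\theta_a$ is a centered Gaussian with variance at most $2^{\ell+1}$. Let $y_\ell=2\beta\,2^{(\ell+1)/2}$. Let $E$ be the event that $|Y_v-M_v|\le y_{h_v}$ for all $v$. A union bound over at most $2K^2$ pairs $(v,a)$ gives
$$\mathbb P(E^c)\le2K^2(nK)^{-4}\le\frac1{nK}.$$

The procedure keeps the root. For $\ell=h-1,\dots,0$, it observes $Y_v$ for all children $v$ of the nodes kept at height $\ell+1$. It keeps those within $2y_\ell$ of the largest of these observations. The output $\mathcal S$ is the set of kept leaves. On $E$, the optimal leaf and all its ancestors are kept, and every node $v$ kept at height $\ell$ satisfies $M-M_v\le4y_\ell$.

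We now count such nodes. Let $i$ be the smallest integer with $2^{i/2}\ge12\beta^2$, so that $4y_\ell\le2^{(\ell+i)/2}/\beta$. If $\ell+i\ge h$, there are at most $b^i$ nodes at height $\ell$. Otherwise, the ancestor $w$ of such a node at height $\ell+i$ satisfies $M-M_w\le2^{(\ell+i)/2}/\beta$. By Lemma 10 with $x=1/\beta$, the expected number of these $w$ is at most $1+C$, including the ancestor of $A_*$. In both cases, the expected number of nodes kept at height $\ell$ on $E$ is $O(b^i)$.

We always have $Q+|\mathcal S|\le3K$. Hence
$$\mathbb E[Q+|\mathcal S|]=O(hb^{i+1}),\qquad n\,\mathbb P(A_*\notin\mathcal S)\le1.$$
Finally, $b^i\le b(24L)^{2\log_2b}$ and $h\le L/\log2$. Lemma 11 gives $\mathcal{BR}_*(n)\le L^{C(b)}2^{h/2}$, and Theorem 6 transfers this bound to HierTS. ∎
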